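\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}
\newcommand{\val}{\operatorname{val}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\out}{\operatorname{out}}
\newcommand{\en}{\operatorname{en}}
\newcommand{\nxt}{\operatorname{next}}
\newcommand{\Dec}{\operatorname{Dec}}
\newcommand{\F}{\mathbb{F}_2}
\newcommand{\Net}{\mathcal{N}}
\newcommand{\eps}{\varepsilon}

\title{Masking Fault-Tolerance without a Clock:\\
A Threshold Theorem against Adversarial Schedulers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how long a system can mask faults when all its internal components
are faulty and an adversary decides the order in which they move.
Implementations are bounded-degree networks of constant-size cells and wires,
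with no clock and no bound on delays. After each step, with probability $\eps$,
the adversary may overwrite a cell or wire of her choice. Only the port to the
user is reliable: it takes a vote, broadcasts inputs, and draws the random
outcomes prescribed by the specification. For each finite interface we obtain
constants $C,c,\eps_0>0$ with the following property. A specification described
by a circuit of size $k$ has, for every $N\ge Ck$, an implementation with at most
$N$ components whose expected number of correct visible actions is at least
$\eps^{-cN}$ for all $\eps\le\eps_0$. No implementation with $N$ components
exceeds $\eps^{-5N}$. The main tool is a synchronizer built from faulty parts. It
removes the clock, with constant overhead, from bounded-degree circuits that
correct a constant fraction of worst-case errors in each round.
\end{abstract}

\section{Introduction}\label{sec:intro}

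Since von Neumann~\cite{vN} it is known that redundancy allows reliable
computation with unreliable components. Constructions that reuse their hardware
indefinitely, however, depend on timing. Usually a perfect global clock tells
every component when to move. G\'acs~\cite{Gacs} replaced the clock with random
timing, and pointed out that this is a much stronger assumption than allowing an
adversarial scheduler. In concurrency theory the adversarial scheduler is the
standard model, and it is restricted by fairness at most.

The masking game of Castro, D'Argenio, Demasi and Putruele~\cite{CDDP} brings the
two settings together. Faults are enabled at random, but a fair Refuter, who sees
the whole state, resolves all nondeterminism. Success is measured by the expected
number of milestones achieved before a failure, so no notion of time is needed.
Those authors want to compare fault-tolerance mechanisms and weigh their costs,
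and they show how to compute the value of a given mechanism. This raises a prior
question. \emph{What is the best value that $N$ components can achieve, if the
mechanism is itself faulty and the Refuter schedules it?}

In this paper we show that the answer is $\eps^{-\Theta(N)}$, where $\eps$ is the
probability of a fault per step. This holds as soon as $\eps$ is below a
threshold and $N$ exceeds a constant multiple of the circuit size of the
specification. The constants depend only on the interface of the specification.
Every cell and every wire is scheduled separately, and the Refuter chooses where
each fault strikes. As in von Neumann's model, the port through which the system
is observed is reliable. We also let the port draw the random outcomes of the
specification. To our knowledge, this is the first threshold theorem for
general computation on reusable hardware under adaptive scheduling with
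unbounded delays.

Three obstacles have to be overcome. First, a component that can move on its own
gives the Refuter unlimited faults, so oscillators and time-outs are ruled out.
The work done per round must be bounded under every schedule. Second, a cell that
waits for all its neighbours can be blocked by a fault, while a cell that waits
for most of them lets the Refuter choose who is left behind. Third, a
constant-size counter wraps around, so a neglected cell or wire eventually looks
up to date again. Errors of this kind could accumulate over the rounds.

Our synchronizer uses two voting thresholds on an expander: a strict one for
computing and a looser one for catching up. The central observation is that a
wire which passes several successive checks proves that its source has been
moving. This yields a bound on the number of cells out of step that does not
deteriorate from round to round.

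The synchronizer is applied to a clocked circuit of linear size and polynomial
slowdown that tolerates a constant fraction of worst-case faults. A clocked result
of this kind has recently been obtained for quantum computation~\cite{Const}, and
we do not claim this ingredient as new. We prove the form that we need, with fixed
wiring and a port.

In summary, we define clockless implementations and state the main theorem
(Sec.~\ref{sec:model}), construct the synchronizer (Sec.~\ref{sec:sync}) and the
clocked circuits (Sec.~\ref{sec:clocked}), and derive the bounds on the masking
value (Sec.~\ref{sec:value}).

\section{Preliminaries}\label{sec:prelim}

A \emph{probabilistic transition system} (PTS) has a finite set of states, an
initial state, and labelled transitions $q\xrightarrow{\sigma}\mu$ from states to
distributions on states. A \emph{coupling} of two distributions is a joint
distribution having them as marginals.

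The \emph{masking game}~\cite{CDDP} is played on pairs of states of a nominal PTS
and an implementation. In each round the Refuter picks a transition of either
system. The Verifier answers with an equally labelled transition of the other
system and a coupling, from which the next pair is drawn. If she has no answer,
the play moves to an absorbing error state. Some labels of the implementation are
\emph{hidden}, and these are answered by leaving the nominal state unchanged. A
Refuter strategy is \emph{fair} if, against every Verifier strategy, almost surely
each Refuter vertex visited infinitely often has all its successors visited
infinitely often.

We write $\dist$ for Hamming distance. A map between words has \emph{degree $D$}
if each output position depends on at most $D$ input positions and each input
position influences at most $D$ output positions.

A \emph{$\lambda$-expander} is a $d$-regular bipartite multigraph, with $n$
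vertices on each side, whose biadjacency matrix has second singular value at most
$\lambda d$. For each $\lambda>0$ there are arbitrarily large $d$ for which such
graphs exist for all $n$: take powers of a constant-degree expander family that
has members of every size (see~\cite{HLW}). Let $Z$ be a set of vertices on one
side. For $v$ on the other side, let $p_Z(v)$ be the fraction of its edges that
lead to $Z$. Then $\sum_v(p_Z(v)-|Z|/n)^2\le\lambda^2|Z|$, and hence
\begin{equation}\label{eq:sampler}
\bigl|\{v : |p_Z(v)-|Z|/n|\ge a\}\bigr|\le\lambda^2|Z|/a^2\qquad(a>0).
\end{equation}

\section{Clockless Masking}\label{sec:model}

\paragraph{The models.}
An \emph{interface} consists of a finite set $I$ of commands and a finite set $O$
of outcomes. Each command $i$ has a visible label $\sigma_i$ and a distribution
$\pi_i$ on $O$. A \emph{menu} is a subset of $I$, and an \emph{input} is an
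element of $I\times O$.

\begin{definition}
A \emph{nominal model of size $k$} has states in $\{0,1\}^k$, an initial state,
and functions $\en$ and $\nxt$ computed by a Boolean circuit with at most $k$
gates of fan-in two. Each $\en(q)$ is a nonempty menu. For $i\in\en(q)$ there is a
$\sigma_i$-transition from $q$ that draws $o$ from $\pi_i$ and moves to
$\nxt(q,i,o)$.
\end{definition}

Every finite PTS without terminal states has this form for some interface.

\begin{definition}
A \emph{clockless implementation} is a network of finite-state \emph{registers},
which are either \emph{cells} or \emph{wires}, together with an initial
configuration and a port.
\begin{itemize}
\item A wire leads from one cell, its \emph{source}, to one cell. It is enabled
when its state differs from that of its source, and its move copies that state.
\item A cell reads only its own state and its incoming wires. These determine
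whether it is enabled and the state to which it moves.
\item The \emph{port} assigns a menu to some configurations, which are called
\emph{ready}. At least one configuration shows the empty menu. For each ready
configuration and input, the port specifies the configuration obtained by writing
that input.
\end{itemize}
It is \emph{$C$-bounded} if each register has at most $C$ states and each cell has
at most $C$ incoming and $C$ outgoing wires.
\end{definition}

This is read/write atomicity in the sense of~\cite{DIM}: no cell can inspect its
neighbours simultaneously. The ports that we construct have no memory. They
determine the menu by a vote among the cells and write an input by broadcasting
it.

\paragraph{The game.}
An implementation $\Net$ and a number $\eps\in(0,1)$ define a PTS whose states are
configurations with a flag, initially $0$. If the flag is $0$, the transitions are
the \emph{moves} of the enabled registers and the commands $i$ in the menu shown,
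if there is one. Command $i$ has label $\sigma_i$, draws $o$ from $\pi_i$, and
writes $(i,o)$. If the flag is $1$, the transitions are the \emph{faults}, each of
which overwrites one register with an arbitrary state, possibly its present one.
After every transition the flag is set independently to $1$ with probability
$\eps$, and to $0$ otherwise. Moves and faults are hidden.

The game of~\cite{CDDP} is a strong one, so we adapt it to internal work in two
ways. The Refuter may pick a nominal transition only when the port is ready and
the flag is $0$. If she has nothing to pick, the implementation is deadlocked and
the play goes to the error state. All internal moves are thus chosen by the
Refuter. Each round with a visible label earns one milestone. The \emph{masking
value} $\val_\eps(A,\Net)$ is the supremum over Verifier strategies of the infimum
over fair Refuter strategies of the expected number of milestones.

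\begin{example}
Take the memory cell of~\cite{CDDP}, with any amount of replication, and let its
refresh operations be triggered by a register that is always enabled. The Refuter
schedules only this register. She uses the resulting faults to write, one register
at a time, a configuration with the empty menu. Then she picks a nominal
transition. This strategy reaches the error state almost surely, so it is fair,
and the value is at most $1$.
\end{example}

\begin{theorem}\label{thm:main}
For every interface there are constants $C,c,\delta,\eps_0>0$ such that the
following holds. For every nominal model $A$ of size $k\ge1$ and every $N\ge Ck$
there is a $C$-bounded clockless implementation $\Net$ with at most $N$ registers,
whose port is a vote and a broadcast, such that:
\begin{enumerate}
\item $\val_\eps(A,\Net)\ge\eps^{-cN}$ for all $\eps\le\eps_0$;
\item the Verifier has a strategy under which a play avoids the error state and
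earns infinitely many milestones, provided that every stretch of at most $N$ steps
contains at most $\delta N$ faults.
\end{enumerate}
Conversely, every clockless implementation $\Net$ with $N\ge1$ registers satisfies
$\val_\eps(A,\Net)\le\eps^{-5N}$ for all $\eps\le1/2$.
\end{theorem}

The lower bound holds against unfair Refuters too, and the upper bound is
witnessed by a single fair strategy. The order of the supremum and the infimum
therefore does not affect either bound.

\section{Removing the Clock}\label{sec:sync}

Let $Y$ be the set of \emph{symbols}: the menus, the inputs, and a blank
$\bullet$. We consider deterministic automata in which each state $\omega$ is
either \emph{running}, with $\out(\omega)=\bullet$ and a successor
$\omega\bullet$, or \emph{waiting}, with a menu $\out(\omega)$ and a successor
$\omega a$ for each input $a$ whose command is in that menu. The initial state
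$\omega_0$ is running.

\begin{definition}
Let $0<\alpha\le1/100$ and $D\ge1$. An \emph{$(\alpha,D)$-robust circuit of width
$n$} for such an automaton consists of an encoding $E$ of its states in
$\{0,1\}^n$ and maps $F^a\colon\{0,1\}^n\to(\{0,1\}\times Y)^n$, one for each
symbol $a$ that is not a menu. Together the maps have degree $D$. Whenever
$\omega a$ is defined and $\dist(z,E(\omega))\le\alpha n$, we require
$F^a_v(z)=(E(\omega a)_v,\out(\omega a))$ for all but $\alpha n/2$ positions $v$.
\end{definition}

With a clock, such a circuit survives $\alpha n/2$ arbitrary faults in each round.

\paragraph{The synchronizer.}
Fix a robust circuit and set
\[
\kappa=\frac{\alpha}{100(D+1)},\quad \theta=\frac{\kappa}{1000},\quad
\beta=\frac{\theta}{10(D+1)^2},\quad \varphi=\frac{\beta}{100},\quad
\lambda^2=\frac{\beta\theta^2}{4}.
\]
Assume $n\ge1/\beta$. There is one cell for each position $v$. Its state consists
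of a \emph{phase} in $\mathbb{Z}_{64}$ and $64$ \emph{slots}, indexed by phases,
each holding a bit and a symbol. Cell $v$ has a \emph{data wire} from each
position on which some $F^a_v$ depends. It also has $d$ \emph{vote wires}, given
by a $d$-regular $\lambda$-expander. By~\eqref{eq:sampler}:
\begin{itemize}
\item[(S)] For every set $Z$ of cells, all but $\beta n$ cells receive from $Z$ a
fraction of their vote wires that is within $\theta/2$ of $|Z|/n$.
\end{itemize}
Intervals of phases are taken modulo $64$. A cell $v$ in phase $p$ is enabled when
one of the following rules applies. Ties are resolved in any fixed way.
\begin{description}
\item[Advance.] Suppose that at least $(1-\theta)d$ vote wires and all data wires
have phase in $[p,p+3]$, and that more than $d/2$ vote wires have in slot $p$ the
same symbol $a$, which is not a menu. Go to phase $p+1$. Write in slot $p+1$ the
value of $F^a_v$ on the bits in slot $p$ of the data wires.
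\item[Jump.] Suppose that at least $(1-\kappa)d$ vote wires have phase in
$[x,x+2]$ and that $p\notin[x,x+3]$. Go to phase $x$, leaving the slots unchanged.
\end{description}
The port shows the menu $U$ \emph{at phase $p$} if at least $9n/10$ cells have
phase $p$ and symbol $U$ in slot $p$. It writes an input by making it the symbol
in slot $p$ of all cells of phase $p$. Initially each cell $v$ has phase $0$ and
$(E(\omega_0)_v,\bullet)$ in every slot, and each wire agrees with its source.

\paragraph{Stages.}
A \emph{run} is a sequence of \emph{events}, each a move, a fault or a command.
Time counts events. To avoid special cases we prefix a fictitious fault-free
history. It starts at a time $T_{-50}$ with all registers in phase $-50$. Then,
fifty times over, all cells advance without changing their slots and all wires
copy. These advances satisfy the conditions on phases in the rule.

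Let $T_{s+1}$ be the first time after $T_s$ at which at least $n/2$ cells have
phase $s+1$. \emph{Stage $s$} consists of the times $T_s\le t<T_{s+1}$, for which
we write $g(t)=s$, and of the events that start at those times. At each such time
at most $n/2$ cells have phase $s+1$. The real run starts in stage $0$. A run is
\emph{light} if each stage contains at most $\varphi n$ faults.

Put $\omega_{j+1}=\omega_ja_j$ for $j\ge0$. Here $a_j=\bullet$ if $\omega_j$ is
running. Otherwise $a_j$ is the input written by the first command of stage $j$,
and $a_j$ and $\omega_{j+1}$ are undefined until then. For $j<0$ put
$\omega_j=\omega_0$ and $a_j=\bullet$.

\begin{theorem}\label{thm:sync}
The network above has at most $(d+D+1)n$ registers, and $d$ depends only on
$\alpha$ and $D$. Let $C_1=335(d+D+1)$. In every light run:
\begin{enumerate}
\item A menu is shown in stage $s$ only if $\omega_s$ is waiting and no command
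has yet occurred in the stage, and that menu is $\out(\omega_s)$. Stage $s$ does
not end before $a_s$ is defined.
\item Whenever the port is not ready, at least $\beta n$ registers are enabled.
\item Every stage has fewer than $C_1n$ events.
\item Suppose that events occur in real time, and that each enabled register moves
or becomes disabled within one time unit. Then in each stage the port is not ready
for a total time bounded in terms of $\alpha$ and $D$.
\end{enumerate}
\end{theorem}

The rest of the section proves this theorem. All runs are assumed light. Both
rules allow a move to phase $x$ only if at least $(1-\kappa)d$ vote wires have
phase in the \emph{window} $[x-1,x+2]$. Moreover, no move changes the phase by
$0$, $-1$, $-2$ or $-3$.

\begin{lemma}\label{lem:five}
If a cell makes five consecutive moves and no fault hits it in between, then at
least $(1-2\kappa)d$ of its vote wires change phase between the first move and the
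last.
\end{lemma}
\begin{proof}
It suffices to find two of the moves with disjoint windows. If the windows of
successive moves always meet, each of the last four moves raises the phase by $1$,
$2$ or $3$. The total rise is then between $4$ and $12$, so the first and last
windows are disjoint.
\end{proof}

\paragraph{Keeping in step.}
A cell \emph{strays} at time $t$ if its phase is not in $[g(t)-1,g(t)+1]$. Fix a
time $\tau$ of the real run, let $s=g(\tau)$, and suppose that
\begin{equation}\tag{$*_\tau$}
\text{in each stage, at most $10\theta n$ cells stray at some time up to $\tau$.}
\end{equation}
We examine the period $P=[T_{s-50},\tau]$ and the events starting in it, including
the one from $\tau$ to $\tau+1$ if there is one. In this period we read phases as
integers in $[s-55,s+8]$.

Let $H$ be the set of cells that these events hit with a fault, either directly or
on an incoming wire. Then $|H|\le51\varphi n\le\beta n$. Let $B$ consist of $H$
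and the cells that stray during $P$, so that $|B|\le511\theta n$. The phase of a
cell outside $B$ never decreases during $P$: it could fall by at most $2$, and no
move does that.

A cell is \emph{sheltered} if it is not in $H$ and at most $\kappa d$ of its vote
wires come from $B$. It is \emph{regular} if it is sheltered and not in $B$.
By~(S), at most $2\beta n$ cells are not sheltered, and so at most $\kappa n$ are
not regular.

A wire into a sheltered cell is \emph{fresh} if its source is outside $B$ and the
wire has already moved during $P$. A fresh wire holds a state that its source had
during $P$. Its phase at time $t$ therefore lies in $[s-51,g(t)+1]$, is at most
the phase of its source, and never decreases.

A move of a sheltered cell is \emph{informed} if it is the fifth or a later move
of that cell in the period. A regular cell \emph{skips} $j$ if, during $P$, it
jumps from a phase at most $j$ to a phase above $j$.

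\begin{lemma}\label{lem:period}
Assume $(*_\tau)$.
\begin{enumerate}
\item At an informed move from time $t$ to phase $x$, at least $(1-4\kappa)d$ vote
wires are fresh and have phase in the interval required by the rule. Moreover
$x\le g(t)+2$. After the first informed move of a cell, its phase can only
increase.
\item All moves of regular cells after $T_{s-35}$ are informed.
\item For each $j\ge s-30$, at most $6\kappa n$ regular cells skip $j$.
\end{enumerate}
\end{lemma}
\begin{proof}
(1) By Lemma~\ref{lem:five} at least $(1-2\kappa)d$ vote wires have moved in $P$.
At most $\kappa d$ of these come from $B$, and at most $\kappa d$ are outside the
required interval. The range of phases of fresh wires gives
$s-53\le x\le g(t)+2$, so the window of $x$ does not wrap around. Consider
successive informed moves to $x$ and to $x'$. Since $1-4\kappa>1/2$, some fresh
wire is in the required window at both moves. Its phase does not decrease, so
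$x'+2\ge x-1$. Changes by $0,-1,-2,-3$ are impossible, and hence $x'>x$.

(2) A regular cell has different phases at $T_j$ and $T_{j+3}$. It thus moves at
least five times between $T_{s-50}$ and $T_{s-35}$.

(3) These jumps end in stage $j$ or later, so they are informed. Suppose that more
than $\beta n$ regular cells skip $j$, and take the first
$\lfloor\beta n\rfloor+1$ to do so. Let $Z$ be the set of cells outside $B$ that
have phase above $j$ just before the last of these jumps. By~(1), each of the
chosen cells has at least $(1-4\kappa)d$ vote wires from $Z$. So
$|Z|\ge(1-5\kappa)n$ by~(S). Cells that skip $j$ later are not in $Z$. The total
is at most $\beta n+1+5\kappa n\le6\kappa n$.
\end{proof}

\begin{lemma}\label{lem:stray}
In each stage at most $10\theta n$ cells stray.
\end{lemma}
\begin{proof}
No cell strays in the fictitious history. We assume $(*_\tau)$ and prove
$(*_{\tau+1})$. Let $s'=g(\tau+1)\in\{s,s+1\}$, and put $j_i=s'-25+4i$ for
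$0\le i\le6$.

At time $T_{s'}-1\in P$, at least $n/2-1$ cells have phase $s'$. Discard those
that are not regular or that skip some $j_i$. By Lemma~\ref{lem:period}, at least
$n/2-1-43\kappa n>\beta n$ cells remain. Each remaining cell $v$ has advanced from
each of $j_0,\dots,j_6$ during $P$ and before $T_{s'}$.

At least $(1-7\theta)d$ vote wires of $v$ had phase in $[j_i,j_i+3]$ at the
advance from $j_i$, for all seven values of $i$. These intervals are disjoint, and
no fault hits a wire into $v$. So, for $i=1,\dots,6$, such a wire copied a phase
in $[j_i,j_i+3]$ between the advances from $j_{i-1}$ and $j_i$. Its source
therefore belongs to the set
\[
Z=\left\{u:\ \begin{array}{l}
\text{during $P$ and before $T_{s'}$, cell $u$ changes phase at least}\\
\text{five times and afterwards has a phase in $[s'-1,s'+2]$}
\end{array}\right\}.
\]
By~(S), $|Z|\ge(1-8\theta)n$.

Let $u\in Z$ be sheltered. Its changes of phase are moves, so its phase in
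$[s'-1,s'+2]$ was set by an informed move. By Lemma~\ref{lem:period}(1), its phase
stays at least $s'-1$ up to time $\tau+1$. Hence $u$ can stray in stage $s'$ only
through an informed move to a phase at least $s'+2$. By the same lemma, this move
starts in stage $s'$, so that $s'=s$, and at least $(1-4\kappa)d$ vote wires of
$u$ are then fresh with phase at least $s+1$. Their sources have phase $s+1$ at
time $\tau$. At most $n/2$ cells have that phase, so by~(S) there are at most
$\beta n$ such cells $u$.

In total, at most $8\theta n+2\beta n+\beta n\le10\theta n$ cells stray in stage
$s'$ up to time $\tau+1$.
\end{proof}

The previous bound was used here only to show that almost all cells are sheltered
and that many are regular. It does not enter the final sum, which is why errors do
not accumulate. From now on the notions above are available at every time $\tau$.

\paragraph{Computing.}
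An advance of $v$ into phase $j$ is \emph{correct} if $\omega_j$ is already
defined and the advance writes $(E(\omega_j)_v,\out(\omega_j))$. The fictitious
advances are correct. Let $W_j$ be the set of cells that, at some time so far in
stages $j-1$ to $j+1$, have had a phase in $[j,j+2]$ without having advanced
correctly into $j$ since $T_{j-2}$. Note that $W_j$ is empty for $j\le0$.

Let $j\ge s-2$. A regular cell first reaches a phase at least $j$ in one of the
stages $j-1$ to $j+1$, and that phase is at most $j+2$. So a regular cell outside
$W_j$ with phase at least $j$ entered $j$ by a correct advance.

\begin{lemma}\label{lem:data}
At every time $\tau$, with $s=g(\tau)$:
\begin{enumerate}
\item $a_j$ is defined for all $j<s$;
\item $|W_j|\le\alpha n$ for all $j$;
\item if the port shows a menu, it shows $\out(\omega_s)$ at phase $s$, and no
command has occurred in stage $s$.
\end{enumerate}
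\end{lemma}
\begin{proof}
We use induction on $\tau$. By~(3) at earlier times, each stage $j$ has contained
at most one command, which wrote into slot $j$. Consequently, once a regular cell
has reached a phase at least $j\ge s-2$, the bit in its slot $j$ stays fixed. The
symbol in that slot can be changed only by the command of stage $j$.

(1) Only the case $\tau=T_s$ is new. At time $\tau-1$, at least $n/2-1$ cells have
phase $s$. If $a_{s-1}$ were undefined, all of them would lie in $W_s$, contrary
to~(2) at time $\tau-1$.

(2) Only $W_{s-1}$, $W_s$ and $W_{s+1}$ can have grown, and we treat them in this
order. So let $j\ge0$ with $s-2\le j\le s$, and assume $|W_j|\le\alpha n$. We
bound $W_{j+1}$.

Let $Q$ consist of $W_j$ and the cells that are not regular. Then $|Q|\le n/50$.
Set aside the following cells:
\begin{itemize}
\item those that are not regular or have a data wire from a cell that is not
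regular, at most $(D+1)\kappa n$;
\item the regular cells that skip $j-4$ or $j$, at most $12\kappa n$;
\item those with more than $d/10$ vote wires from $Q$, at most $\beta n$.
\end{itemize}
Let $v\in W_{j+1}$ be any other cell. It has advanced from $j-4$ and from $j$, and
we consider the second of these moves.

At that move, at least $(1-4\kappa)d-d/10>d/2$ vote wires are fresh, come from
outside $Q$, and have phase at least $j$. In slot $j$ each of them holds either
$\out(\omega_j)$ or an input already written in stage $j$. The symbol used by $v$
is held by more than $d/2$ wires and is not a menu. Hence $a_j$ was already
defined, and $v$ used $a_j$.

Each data wire of $v$ had phase in $[j-4,j-1]$ at the first advance and in
$[j,j+3]$ at the second. It is thus fresh at the second. Define $z\in\{0,1\}^n$ as
follows. If $u$ is regular and has phase at least $j$ at time $\tau$, let $z_u$ be
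the bit in its slot $j$. Otherwise let $z_u=E(\omega_j)_u$. Then $v$ wrote
$F^{a_j}_v(z)$. The word $z$ does not depend on $v$, and
$\dist(z,E(\omega_j))\le|W_j|\le\alpha n$. By robustness, at most $\alpha n/2$
such advances are incorrect. Therefore
$|W_{j+1}|\le\alpha n/2+(D+14)\kappa n\le\alpha n$.

(3) Suppose that a menu is shown at phase $p$. By Lemma~\ref{lem:stray},
$p\in[s-1,s+1]$. At most $n/2$ cells have phase $s+1$. Also, at least
$n/2-\kappa n$ regular cells had phase $s$ at time $T_s$, and they have not gone
back. So $p=s$.

Had a command occurred in stage $s$, at least $9n/10-\kappa n$ regular cells would
still hold its input in slot $s$, and no menu could be shown. So none has
occurred. Finally, some cell that shows the menu is regular and outside $W_s$, and
its symbol is $\out(\omega_s)$.
\end{proof}

\paragraph{Making progress.}
Next we show that the network neither stops nor spins.

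\begin{lemma}\label{lem:live}
If the port is not ready, at least $\beta n$ registers are enabled.
\end{lemma}
\begin{proof}
Suppose that fewer are enabled at a time $\tau$ of stage $s$. Call a cell
\emph{calm} if neither it nor any of its incoming wires is enabled. All but
$\beta n$ cells are calm, and the wires of a calm cell agree with their sources.

By Lemma~\ref{lem:stray} and~(S), all but $\beta n$ cells have at least
$(1-\kappa)d$ vote wires from cells with phase in $[s-1,s+1]$. A calm cell cannot
jump. Hence all but $2\beta n$ cells have phase in $[s-1,s+2]$.

We use the following observation. Let $j\in\{s-1,s\}$, with $a_j$ defined, and
suppose that all but $\rho n$ cells have phase in $[j,j+3]$, where
$\rho\le\theta/2$. Then at most $(D\rho+3\beta)n$ cells have phase $j$.

Indeed, at least $4n/5$ cells hold $a_j$ in slot $j$. If $\omega_j$ is running,
take the regular cells outside $W_j$ with phase at least $j$. If it is waiting,
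take the regular cells that received the input. By~(S), each of the two conditions
on vote wires in the Advance rule fails for at most $\beta n$ calm cells of phase
$j$. The condition on data wires fails for at most $D\rho n$ of them. For every
calm cell of phase $j$ some condition fails, and at most $\beta n$ cells are not
calm. This proves the observation.

Apply it with $j=s-1$ and $\rho=2\beta$. All but $\rho'n$ cells then have phase in
$[s,s+2]$, where $\rho'=(2D+5)\beta\le\theta/2$. If $a_s$ is defined, apply it
again with $j=s$. All but $(2D^2+7D+8)\beta n\le\theta n$ cells then have phase
$s+1$ or $s+2$. This is impossible, since at most $n/2+10\theta n$ do.

If $a_s$ is undefined, then $\omega_s$ is waiting and all cells of phase $s+1$ or
$s+2$ lie in $W_{s+1}$. So at least $(1-\rho'-2\alpha-\kappa)n\ge9n/10$ cells have
phase $s$ and hold $\out(\omega_s)$ in slot $s$. The port is then ready.
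\end{proof}

\begin{lemma}\label{lem:count}
Every stage has fewer than $C_1n$ events.
\end{lemma}
\begin{proof}
Consider the events between $T_s$ and any time of stage $s$. For a cell $u$, let
$\mu(u)$ count its moves, and let $f(u)$ count the faults on $u$ or on its
outgoing wires. Put $e(u)=2+\mu(u)+f(u)$.

There is at most one command. A wire out of $u$ therefore moves at most $e(u)$
times and changes phase at most $2e(u)$ times. If $u$ does not stray and $f(u)=0$,
then $\mu(u)\le2$. Hence at most $(10\theta+\varphi)n\le n/8$ cells have $e(u)>4$.

Split the moves of a cell $v$ into consecutive groups of five. Let $M(v)$ count
the complete groups that are not interrupted by a fault on $v$. Then
$\mu(v)\le5M(v)+5f(v)+4$. By Lemma~\ref{lem:five}, at least $d/2$ vote wires
change phase within each counted group. So at least $d/4$ vote wires change in at
least $M(v)/4$ groups, since otherwise the total would be less than $dM(v)/2$. The
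sources of these wires have $e(u)\ge M(v)/8$.

For real $x>32$, the set $Z_x=\{u:e(u)\ge x/8\}$ has at most $n/8$ elements. Every
$v$ with $M(v)\ge x$ has $p_{Z_x}(v)\ge1/4$. By~\eqref{eq:sampler}, there are at
most $64\lambda^2|Z_x|$ such cells. Integrating over $x$ gives
\[
\sum_vM(v)\le32n+512\lambda^2\sum_ue(u).
\]
Since $2560\lambda^2\le1/2$, we obtain
\[
\sum_ue(u)\le6n+6\varphi n+5\sum_vM(v)\le167n+\tfrac12\sum_ue(u).
\]
Thus $\sum_ue(u)\le334n$. Each cell has at most $d+D$ outgoing wires. Counting
also the command and the last event, the stage has at most
$334(d+D+1)n+2<C_1n$ events.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sync}]
Items 1--3 are Lemmas~\ref{lem:data}, \ref{lem:live} and~\ref{lem:count}. For
item~4, a change in one register affects whether at most $d+D+1$ registers are
enabled. By item~2, a unit interval that starts when the port is not ready
contains at least $\beta n/(d+D+1)$ changes of registers. A stage contains at most
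$(C_1+1)n$ changes, since its command changes at most $n$ cells. So a bounded
number of unit intervals, chosen greedily, covers the moments of the stage at
which the port is not ready.
\end{proof}

\section{Robust Circuits of Linear Width}\label{sec:clocked}

We now supply the circuits to which the synchronizer is applied. The letters $d$,
$\lambda$, $x$ and $y$ have new meanings in this section.

\begin{theorem}\label{thm:clocked}
For every interface there are $\alpha,D,C_2$ such that the following holds. For
every nominal model of size $k$ and every $S\ge\max(k,2)$ there is an automaton
with an $(\alpha,D)$-robust circuit of width between $S$ and $C_2S$. Among any
$S^{C_2}$ consecutive states of the automaton, one is waiting. Each waiting state
has menu $\en(q)$, where $q$ is the nominal state reached by the inputs received
so far.
\end{theorem}

\paragraph{The code.}
Let $\ell=2^m$, $R=\F[x]/(x^\ell-1)$ and $y=1+x$, so that $R=\F[y]/(y^\ell)$. Put
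$\gamma=1/50$. The next lemma follows the construction of quasi-cyclic expander
codes in~\cite{PK}. Its spectral estimate is a weak form of one in~\cite{ACKM},
and its decoder is that of~\cite{SS,Zemor}.

\begin{lemma}\label{lem:code}
There is $d$ such that for every $m\ge1$, with $\nu=dm\ell$, there is an
$R$-submodule $\mathcal C\subseteq R^{dm}\cong\F^\nu$ with these properties.
\begin{enumerate}
\item There is an $\F$-linear map $G\colon\F^m\to\mathcal C$ such that
$y^{\ell-1}G$ is injective.
\item There is a map $\Dec$ of degree $d^2$ with
$\dist(\Dec(z),c)\le\dist(z,c)/2$ whenever $c\in\mathcal C$ and
$\dist(z,c)\le\gamma^2\nu/8$.
\item Nonzero words of $\mathcal C$ have weight greater than $\gamma^2\nu/8$.
\end{enumerate}
\end{lemma}
\begin{proof}
Take a $d$-regular $\lambda_0$-expander with $m$ vertices on each side. Give each
edge $e=uv$ an independent uniform shift $s_e\in\mathbb Z_\ell$. The lifted graph
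has edges $(e,j)$ from $(u,j)$ to $(v,j+s_e)$. Its biadjacency matrix decomposes
into blocks $A_\chi(u,v)=\sum_{e=uv}\chi(s_e)$, one for each character $\chi$ of
$\mathbb Z_\ell$. The trivial character gives the base graph.

For nontrivial $\chi$ and $\xi,\zeta\in\{\pm1\}^m$, the number
$\xi^TA_\chi\zeta$ is a sum of $dm$ independent terms of mean zero and modulus
one. By Hoeffding's inequality, its real and imaginary parts each exceed
$3m\sqrt d$ in absolute value with probability at most $2e^{-4.5m}$. As
$4\cdot8^me^{-4.5m}<1$, we can fix shifts for which this never happens.

Now let $\xi,\zeta$ be complex unit vectors, and call a coordinate heavy if its
modulus exceeds $h/\sqrt m$. The heavy part of $\xi$ has $\ell_1$-norm at most
$\sqrt m/h$. Comparing $A_\chi$ entrywise with the base graph shows that this part
contributes at most $d/h+\lambda_0d$ to $|\xi^*A_\chi\zeta|$. The same bound holds
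for the heavy part of $\zeta$ against the rest of $\xi$. Splitting the remaining
parts into real and imaginary parts and using convexity, they contribute at most
$4(h^2/m)\cdot3\sqrt2\,m\sqrt d\le17h^2\sqrt d$. The lift is thus a
$\lambda$-expander with $\lambda=2/h+2\lambda_0+17h^2/\sqrt d$. Choose
$h,\lambda_0,d$ so that $\lambda^2\le\gamma^3/64$.

For large $d$, the Gilbert--Varshamov bound gives a linear code of length $d$,
distance at least $\gamma d$ and codimension at most $d/4$. Let $\mathcal C$
consist of the assignments of bits to the lifted edges that form a word of this
code at every vertex, with edges ordered as in the base graph. Identify the bits
above $e$ with $\sum_jc(e,j)x^j$. Then $\mathcal C$ is the kernel of a matrix over
$R$ with $dm$ columns and at most $dm/2$ rows. Since $R$ is a quotient of $\F[y]$,
this matrix has a Smith normal form. So $\mathcal C$ contains $dm/2\ge m$ columns
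of an invertible matrix. These are independent modulo $y$, which gives~(1).

The map $\Dec$ decodes to a nearest local codeword at all left vertices, and then
at all right vertices. Suppose that there are $w\le\gamma^2\nu/8$ errors. At most
$2w/(\gamma d)$ left vertices see $\gamma d/2$ errors or more, and they form a
fraction at most $\gamma/4$ of their side. After the first pass, all errors are on
their edges. By~\eqref{eq:sampler}, at most
$(16\lambda^2/\gamma^2)\cdot2w/(\gamma d)$ right vertices then see $\gamma d/2$
errors or more. So at most $32\lambda^2w/\gamma^3\le w/2$ errors remain. This
proves~(2). Item~(3) follows by taking $c=0$, because $\Dec$ fixes codewords.
\end{proof}

\paragraph{The wiring.}
A standard argument turns randomized local procedures into fixed wiring.

\begin{lemma}\label{lem:wire}
For all $b\ge1$ and $0<\eta\le1$ there is $D$ with the following property. Suppose
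that each of $n$ randomized procedures reads at most $b$ positions of
$z\in\{0,1\}^n$, chosen independently of $z$, and that each position is read by at
most $b$ procedures in expectation. Then there is a map $F$ of degree $D$ such
that, for every $z$, at most $\eta n$ procedures $v$ return an answer different
from $F_v(z)$ with that answer having probability at least $2/3$.
\end{lemma}
\begin{proof}
Run each procedure $r$ times and take the most frequent answer. For fixed $z$, an
answer of probability at least $2/3$ is missed with probability at most
$e^{-r/18}$, independently for different procedures. The probability that some $z$
has at least $\eta n/2$ misses is at most $4^ne^{-r\eta n/36}$. For large $r$ this
is below $1/2$.

Let $X_p$ count the runs that read position $p$. It is a sum of independent
indicators of total mean at most $rb$, so $\mathbb E X_p^2\le2(rb)^2$. At most
$\sum_pX_p^2/D$ outputs read a position with $X_p>D$. For $D\ge8(rb)^2/\eta$, this
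number exceeds $\eta n/2$ with probability at most $1/2$. Fix coins that avoid
both bad events, and make these outputs constant.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:clocked}]
Choose the least $m$ for which $m\ell$ is at least a sufficiently large constant
multiple of $S$. A state of the automaton consists of four words
$c_1,\dots,c_4\in\mathcal C$ and a vector $u\in\F^{Km}$, where $K$ is a constant.

The vector $u$ is the configuration of a fixed Turing machine, the
\emph{controller}, with $O(m)$ tape cells. Its tape is circular and is stored as
seen from the head. Each step is then an affine map of $u$, selected by a bounded
number of bits of $u$. We let the selection depend also on the symbol $a$ and on
whether $c_1=0$. The selected \emph{instruction} determines the next value of
$\out$. It may also perform one operation
\[
c_i\leftarrow c_j,\qquad c_i\leftarrow c_i+c_j,\qquad c_i\leftarrow yc_i,
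\qquad\text{or}\qquad c_i\leftarrow Lu,
\]
where $L$ is one of two fixed linear maps into $\mathcal C$. There are boundedly
many instructions.

\emph{Simulating the nominal model.} A word $c=\sum_{j<\ell}y^jGb_j$ stores $\ell$
blocks $b_j\in\F^m$. The first map $L$ applies $G$ to $m$ designated bits of $u$.
With it the controller can form $y^jGb$ for any $j$ and $b$, and so modify a block
that it has read.

To read, it copies $c$ to a word $w$ and finds $b_0,b_1,\dots$ in turn. Suppose
that $w=\sum_{j\ge i}y^jGb_j$. Then
\[
y^{\ell-1-i}(w+y^iGb)=y^{\ell-1}G(b_i+b),
\]
which vanishes exactly when $b=b_i$. The controller tries all $2^m$ values of $b$,
adds $y^iGb_i$ to $w$, and continues. Four words suffice: one for $c$, one for
$w$, and two temporaries. Each access takes $\ell^{O(1)}$ steps.

The second map $L$ sends $m$ designated unit vectors to $m$ fixed words of this
form. They serve as a read-only memory of $m^2\ell$ bits, enough for the
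$O(k\log k)$-bit description of the circuit for $\en$ and $\nxt$. The controller
keeps the nominal state and the gate values in the $m\ell$ writable bits. It
evaluates $\en$, waits for an input, evaluates $\nxt$, and repeats. Each
repetition takes $S^{O(1)}$ steps.

\emph{The encoding.} Each $c_i$ is stored as it is. Split $u$ into $K$ chunks
$u_j\in\F^m$. Store each chunk as its Hadamard table
$(\langle u_j,r\rangle)_{r\in\F^m}$, repeated $dm$ times. The width is
$n=(K+4)\nu=\Theta(S)$. If $\dist(z,E(\omega))\le\alpha n$, each of the $K+4$
parts has a fraction at most $\alpha'=(K+4)\alpha$ of errors. We will have
$\alpha'\le\gamma^2/16$.

Any linear functional of $u$ can be evaluated by self-correction~\cite{BLR}. For
each chunk, choose a random copy of its table and a random $r$, and use
$\langle u_j,t\rangle=\langle u_j,r\rangle+\langle u_j,r+t\rangle$. Every query is
uniform in its part, and the error probability is at most $2K\alpha'$.

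To test whether $c_1=0$, read $b_0$ random positions of its part and check that
all are zero. By Lemma~\ref{lem:code}(3), the error probability is at most
$b_0\alpha'+(1-\gamma^2/16)^{b_0}$.

The procedure for an output position first determines the instruction by these
means. This gives the output symbol. The new bit is either an affine function of
$u$, or a sum of at most two bits of the words $c_i$. In the first case we use
self-correction. In the second we read those bits from $\Dec^4$ applied to the
stored parts. We make the queries for all instructions, so they do not depend on
$z$. The bounds on reads required by Lemma~\ref{lem:wire} then hold for a constant
$b$.

Choose $b_0$ large and then $\alpha\le1/100$ small, so that the randomized steps
of a procedure all succeed with probability at least $2/3$. After $\Dec^4$, at
most $\alpha n/16$ bits of the $c_i$ are wrong. The true instruction uses each of
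them in at most three output positions. So all but $\alpha n/4$ procedures return
the right pair with probability at least $2/3$. Lemma~\ref{lem:wire} with
$\eta=\alpha/4$ gives $F^a$ for each of the finitely many symbols $a$.
\end{proof}

\section{Quantifying Clockless Fault Tolerance}\label{sec:value}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Apply Theorem~\ref{thm:clocked} with $S$ a small constant fraction of $N$, and
then Theorem~\ref{thm:sync}. If $C$ is large enough, we get a $C$-bounded
implementation with at most $N$ registers and $n=\Theta(N)$ cells, and $n$ exceeds
any required constant.

The Verifier answers each command with the same command and couples equal
outcomes. While the run is light, each menu shown is $\en(q)$ for the current
nominal state $q$, so she always has an answer. Moreover there is no deadlock,
each stage is finite, and among any $\Lambda=S^{C_2}$ consecutive stages one
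contains a command.

Suppose that the run ceases to be light in some stage. Up to the offending fault,
that stage has fewer than $C_1n$ events. So more than $\varphi n$ of its first
$C_1n$ events are faults. Since $n=\Theta(N)$, this cannot happen under the
hypothesis of item~2 if $\delta$ is small. This proves item~2.

Whether an event is a fault is decided by the flag drawn at the previous event.
These draws are independent of the past and of the configuration just reached.
Hence, whatever the Refuter does, the probability that lightness is first lost in
a given stage is at most
\[
2^{C_1n}\eps^{\varphi n}\le\eps^{\varphi n/2}
\qquad\text{for }\eps\le\eps_0:=2^{-2C_1/\varphi}.
\]
Let $J=\lfloor\eps^{-\varphi n/2}/(2\Lambda)\rfloor$. With probability at least
$1/2$, the run is light during the first $J\Lambda$ stages, and it then earns at
least $J$ milestones. As $\Lambda$ is polynomial in $n$, the value is at least
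$J/2\ge\eps^{-\varphi n/4}\ge\eps^{-cN}$. This proves item~1.

For the upper bound, fix a configuration that shows the empty menu. The Refuter
has the following plan. When the flag is $1$, she overwrites a register that
differs from this configuration, or changes nothing if there is none. When the
flag is $0$ and the configuration has been reached, she picks a nominal
transition, which the Verifier cannot match. Otherwise she picks anything.

At each vertex she follows the plan with probability $1/2$, and otherwise chooses
a successor uniformly. There are finitely many Refuter vertices, each with
finitely many successors, so this strategy is fair. No coupling can alter the
distribution of the flag. Thus each matched visible action is followed, with
conditional probability at least $p=(\eps/2)^N(1-\eps)/2$, by $N$ planned faults
and an unmatched transition. For $\eps\le1/2$, the expected number of milestones
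is at most $1+1/p\le1+4\eps^{-2N}\le\eps^{-5N}$.
\end{proof}

\section{Related Work}\label{sec:related}

Noisy circuits~\cite{vN,Pippenger} are acyclic and use new hardware for each step.
The memories of Taylor~\cite{Taylor}, the cellular automata of G\'acs and
Reif~\cite{GR} and the parallel machines of Spielman~\cite{Spielman} reuse their
hardware, and they work in synchronous rounds. So do the recent schemes against
worst-case faults~\cite{ABGNV,BGV,Const}, the last of which tolerates a constant
fraction of errors at constant space overhead. Theorem~\ref{thm:clocked} belongs
to this line of work. Theorem~\ref{thm:sync} applies to any robust circuit, so
faster clocked constructions of that form give faster clockless ones.

The closest result on asynchrony is that of G\'acs~\cite{Gacs}, who obtains
reliable computation in continuous time. His automata are homogeneous and
one-dimensional, which ours are not, but their timing is not controlled by an
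adversary with unbounded delays. Asynchronous continuous-time dynamics is also the
setting of the recent decoders in~\cite{SBL}.

Synchronizers~\cite{Awerbuch,BS} tolerate arbitrary schedules when the components
are reliable. Self-stabilizing protocols~\cite{CFG,IL} recover from an arbitrary
state once faults have stopped. Byzantine-tolerant clocks~\cite{DFLS,HBD} use
fully connected nodes, most of which remain correct, and~\cite{DFLS} assumes
bounded delays. In our model faults never stop, they eventually reach every
register, and each cell has constant size and degree.

The idea of one voting threshold for advancing and another for catching up comes
from Srikanth and Toueg~\cite{ST} and Bracha~\cite{Bracha}. The use of expanders
to protect all but a small fraction of the nodes goes back
to~\cite{Pippenger,DPPU}. The new steps here are Lemma~\ref{lem:stray}, which
controls counters that wrap around when wires are delayed, and
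Lemma~\ref{lem:count}, which bounds the number of steps that a scheduler can
extract from a round.

\section{Concluding remarks}\label{sec:conclusion}

We have shown that, for a fixed interface and small $\eps$, the best masking value
of $N$ faulty components is $\eps^{-\Theta(N)}$ once $N$ exceeds a constant
multiple of the size of the specification. This holds although the Refuter
schedules every cell and wire and places every fault.

Several restrictions remain. The port is reliable and draws the outcomes of the
specification, so we do not generate unbiased randomness from faulty parts. The
network starts from a prepared configuration and is not claimed to be
self-stabilizing. Faults are charged to steps, since with unbounded delays a
scheduler could simply wait for faults that arrive in real time. Our constants are
poor, the clocked circuits are obtained by the probabilistic method, and each
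visible action takes polynomially many stages.

Finally, the synchronizer relies on expansion. We leave open whether a cellular
automaton on a lattice can compute reliably against an adaptive fair scheduler
when each fault is confined to the neighbourhood of the step that enables it.

\end{document}
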